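# High-dimensional estimation with missing data: Hardness for all efficient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of estimation under realizable contamination, where an $\epsilon$ fraction of the observations may be missing not at random. Statistical–computational gaps in this model are known for restricted classes of algorithms. We establish such gaps for all algorithms, assuming the hardness of two problems on random hypergraphs: sparse parity with noise and planted dense subhypergraph. For fixed $\epsilon$ and $\rho=(\log d)^{-a}$ with $0<a<1/2$, estimating a Gaussian mean to error $\rho$ takes time $d^{(1/\rho)^{2-o(1)}}$, although $d^{1+o(1)}$ samples suffice. When $\epsilon\to1$ slowly, consistent estimators exist, but none runs in polynomial time. We also obtain gaps for covariance estimation, logistic regression, and linear regression with adaptively contaminated responses. All of these follow from one reduction, which attaches to each Gaussian vector a rough estimate of its projection on a direction that the reduction does not know.

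## 1 Introduction

Data that are missing not at random form a biased sample. Without some restriction on the missingness mechanism, this bias cannot be removed. The realizable contamination model of Ma et al. [MVBWS24] imposes a mild restriction: only an $\epsilon$ fraction of the observations pass through an arbitrary mechanism.

In the all-or-nothing form of the model, each draw from a base distribution $P$ is either seen in full or replaced by $\star$. By [VPHK26, Lemma 1.1], the set $\mathcal R(P,\epsilon)$ of possible laws of an observation consists of those $R$ with
$$1-\epsilon\le \frac{\mathrm dR}{\mathrm dP}(z)\le 1\qquad\text{for all } z\ne\star. \tag{1}$$
Throughout, we write $\gamma:=\log\frac1{1-\epsilon}$.

Because (1) constrains the tails, Gaussian parameters remain identifiable. Verchand, Pensia, Haque and Kuditipudi [VPHK26] showed that, for fixed $\epsilon$, error $\rho$ in mean estimation costs $de^{\Theta(1/\rho^2)}$ samples. They also showed that statistical query (SQ) algorithms need roughly $d^{1/\rho^2}$ samples, as did Diakonikolas, Kane and Pittas [DKP26]. Their results leave open whether some other kind of algorithm is both efficient and statistically optimal.

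The usual way to exclude all algorithms is a reduction, and (1) makes reductions difficult. Without knowing $\theta$, a reduction must match the density of $\mathsf N(\theta,I_d)$ up to a constant factor wherever a sample of polynomial size can land. In particular, it must add the right amount of mass to one tail and remove the right amount from the other. We construct such a reduction.

### 1.1 Contributions

All of our lower bounds are conditional on Assumptions 2.1 and 2.2. They place no limit on the number of samples other than the running time.

**Mean estimation.** If $(\log d)^{a}\le\gamma/\rho\le\log d$ for a constant $a>0$, then error $\rho\le 1/10$ requires time
$$d^{(\gamma/\rho)^{2-o(1)}}$$
(Theorem 4.2). The exponent matches the SQ exponent up to the $o(1)$. For fixed $\epsilon$, every constant error is attainable in polynomial time [VPHK26], and our result shows that no negative power of $\log d$ is.

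**Covariance estimation.** For fixed $\epsilon$, polynomial-time estimators miss the minimax rate in relative operator norm by a factor of at least $(\log d)^{1/2-o(1)}$ (Theorem 4.3).

**Regression.** The authors of [VPHK26] give an efficient consistent estimator for linear regression and ask about other regression models. We show that logistic regression has the same gap as mean estimation. They also ask whether the hardness of mean estimation is connected to that of regression with adaptively contaminated responses [DGKPX26]. We derive both from a single problem, which we call *coarse regression* (Theorems 3.4 and 4.4).

The table summarizes the results for fixed $\epsilon$. The constant $a>0$ is arbitrary.

| Problem | Error attainable from $d^2$ samples | Error unattainable in polynomial time |
|---|---|---|
| Mean | $O((\log d)^{-1/2})$ | $(\log d)^{-a}$ |
| Covariance | $O((\log d)^{-1})$ | $(\log d)^{-1/2-a}$ |
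| Logistic regression | $O((\log d)^{-1/2})$ | $(\log d)^{-a}$ |
| Contaminated responses | $O((\log d)^{-1/2})$ | $(\log d)^{-a}$ |

### 1.2 Further related work

**Missing data.** The lower bounds of [VPHK26, DKP26] use moment matching [DKS17]. They cover SQ algorithms, low-degree polynomials, polynomial threshold tests and sum-of-squares. A lower bound for algorithms with limited memory appears in [MST26]. When individual coordinates can be masked, Caramanis, Kalavasis and Kouridakis [CKK26] show that high accuracy already requires exponentially many samples. We know of no published reduction-based lower bound for realizable contamination.

**Reductions in robust estimation.** Brennan and Bresler [BB20] derive polynomial sample complexity gaps for robust sparse estimation from variants of planted clique. Continuous LWE [BRST21, GVV22] gives hardness for Gaussian mixtures and for agnostic learning [DKR23, Tie23]. Those reductions reweight a Gaussian by a rapidly oscillating function of a hidden projection $\langle v,x\rangle$. We need to reweight by the slowly varying function $e^{\rho\langle v,x\rangle}$, which requires a different construction.

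**Sources of our techniques.** Applebaum, Barak and Wigderson [ABW10] combined sparse parities with a planted shrinking set to build a cryptosystem and to show that juntas are hard to learn. Our binary words are essentially their ciphertexts. We also use Owen's nested scrambling [Owe95] and a weight function built by Rubio de Francia's iteration [RdF84]. Passing from labeled to unlabeled data by rejection sampling follows [BRST21]. The main new step is Proposition 3.2.

#### Notation

We write $[n]=\{1,\dots,n\}$, and $\phi$ and $\bar\Phi$ for the standard Gaussian density and survival function. For a set $S\subseteq[d]$ of size $K$, we let $v_S=\mathbf 1_S/\sqrt K$. Vector norms are Euclidean. Asymptotic notation refers to $d\to\infty$.

## 2 Background

### 2.1 Model of computation

Algorithms may be randomized and non-uniform. Real numbers are given by their binary expansions, so an algorithm with running time $N$ reads at most $N$ bits. All quantities in our reductions can be computed to this precision with $\mathrm{poly}(N)$ overhead, and we suppress the rounding.

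An estimator *has error $\rho$* if, for every distribution in the model, its loss on i.i.d. samples is at most $\rho$ with probability at least $2/3$. It may depend on $\epsilon$ and $\rho$.

### 2.2 Sparse parity with noise

**Assumption 2.1.** For every integer $\alpha\ge2$ and every sufficiently large even $\ell$, there is $\nu>0$ with the following property. Let $A\in\mathbb F_2^{r^\alpha\times r}$ have independent rows, each a sum of $\ell$ independent uniformly random standard basis vectors. Let $s\in\mathbb F_2^r$ be uniform, and let $e$ have i.i.d. $\mathrm{Bern}(r^{-\nu})$ entries. Then, with probability $1-o(1)$ over $A$ as $r\to\infty$, no circuit of size $\exp(\log^4 r)$ distinguishes $As+e$ from a uniform vector with advantage greater than $\exp(-\log^4r)$.

This is the sparse LPN assumption, which goes back to [Fei02, Ale03]. The best known attacks take time $\exp(r^{\Omega(1)})$.

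### 2.3 Planted dense subhypergraph

An instance of $\mathsf{PDS}(\alpha,\ell,\kappa,K)$ has $r=\lceil d^{1/\alpha}\rceil$ vertices and $d$ hyperedges. Draw uniformly random sets $T\subseteq[r]$ of size $\kappa$ and $S\subseteq[d]$ of size $K$. Independently for each $i$, hyperedge $i$ is a uniform $\ell$-subset of $T$ if $i\in S$, and of $[r]$ otherwise. The task is to find at least $K/2$ hyperedges that together cover at most $\kappa$ vertices.

**Assumption 2.2.** For all $\beta>1$ and $\delta>0$, there is an integer $\alpha\ge2$ such that the following holds for all sufficiently large $\ell$. If $\kappa\to\infty$ and $\kappa\le K\le\min\{\kappa^\beta,\log^4d\}$, then for large $d$ no algorithm with running time $d^{\kappa^{1-\delta}}$ solves $\mathsf{PDS}(\alpha,\ell,\kappa,K)$ with probability $1/2$.

This is a search form of the unbalanced expansion assumption of [ABW10], with parameters given by the log-density principle [BCC+10, CDM17]. To see where the exponent comes from, call a sub-hypergraph revealing if it is too dense to occur among the unplanted hyperedges. A first-moment calculation shows that revealing sub-hypergraphs have $\Omega(\kappa^{(\alpha-\beta)/(\alpha-1)})$ hyperedges. We know of no method substantially faster than searching for one.

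Our parameters differ from those in the cited works. The planted sets of [ABW10] shrink by a constant factor, while ours shrink polynomially. The low-degree lower bound of [DMW23] concerns planted sets of polynomial size, while ours are polylogarithmic. We describe after Theorem 3.4 what weaker assumptions yield.

## 3 Computational limits of coarse regression

### 3.1 Model preliminaries

**Definition 3.1.** A pair $(X,Y)\in\mathbf R^d\times\mathbf R$ is *$B$-coarse with direction $v$*, where $\|v\|=1$, if $X\sim\mathsf N(0,I_d)$ and
$$\mathbb E\bigl[e^{|Y-\langle v,X\rangle|}\bigm|X\bigr]\le e^{B}\quad\text{almost surely.}$$
An algorithm solves $\mathsf{CR}(B)$ if, given i.i.d. copies of any such pair, it outputs $u$ with $\min_\pm\|u\pm v\|\le1/10$ with probability at least $0.6$.

The noise may depend on $X$ and need not be centered. For large $B$, the label can therefore be uninformative about a typical $X$. The condition holds for every $X$, however, so the label must track $\langle v,X\rangle$ in the tails.

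Our reduction starts from binary data. Fix a *block map* $b:[d]\to[K]$, a set $S=\{i_1,\dots,i_K\}$ with $b(i_j)=j$, and a set $\mathcal C\subseteq\{0,1\}^K$. A random vector $w\in\{0,1\}^d$ is an *$(S,\mathcal C)$-word* if $(w_{i_1},\dots,w_{i_K})\in\mathcal C$ and the remaining bits are uniform and independent of these $K$ bits. The reduction will know $b$ and $\mathcal C$, but not $S$.

### 3.2 Warm-up: Independent candidates

Stack several words, so that each coordinate receives a short bit string. Apply one random permutation to the strings in each block, and read the results as Gaussian quantiles. This produces $X\sim\mathsf N(0,I_d)$. Since we know $\mathcal C$ and the permutations, we can list $M$ candidates for the discretized vector $X_S$ without knowing $S$.

Suppose the false candidates were independent of the true one. Their normalized coordinate sums would then all be $O(\sqrt{\log M})$. Let $Y$ be the candidate sum of largest magnitude. Either $Y$ is the true sum, or both are $O(\sqrt{\log M})$. Hence $Y$ is a coarse label with $B\asymp\sqrt{\log M}$.

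There are two obstacles. First, the candidates can share most of their coordinates, so a false candidate can inherit a large partial sum from the true one. We handle this by choosing the candidate that maximizes a weight function that accounts for all such overlaps. Second, resolving the Gaussian tails takes many bits, which makes $M$ too large. We handle this by estimating the contribution of each scale of the discretization separately.

### 3.3 Main result

The first proposition is unconditional and uses nothing about $\mathcal C$ except its size. We prove it in Appendix A.

**Proposition 3.2.** There is a universal constant $C_0$ such that the following holds. Let $\kappa\ge C_0$, $K\ge C_0\kappa$ and $|\mathcal C|\le e^\kappa$, and put
$$B_{\kappa,K}:=C_0\sqrt\kappa\,\log(K/\kappa).$$
There is an algorithm with running time $e^{O(K)}\mathrm{poly}(d)$ that takes $b$, $\mathcal C$ and $K$ independent $(S,\mathcal C)$-words, and outputs a pair within total variation distance $3e^{-K}$ of a $B_{\kappa,K}$-coarse pair with direction $v_S$.

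Noisy parities on a planted hypergraph imitate $(S,\mathcal C)$-words. This leads to the next two results, which we prove in Appendix B.

**Proposition 3.3.** Suppose Assumption 2.1 holds. Fix $\alpha\ge2$ and a sufficiently large even $\ell$. Suppose that
$$\log d\le K\le3\log^3d,\qquad K\ge C_0\kappa,\qquad K\log K=o(\kappa\log d).$$
If $\mathsf{CR}(B_{\kappa,K})$ can be solved in time $e^{K/2}$, then $\mathsf{PDS}(\alpha,\ell,\kappa,K)$ can be solved with probability $1-o(1)$ in time $e^{O(K\log K)}$.

**Theorem 3.4.** Suppose Assumptions 2.1 and 2.2 hold, and fix $a,\delta\in(0,1)$. For large $d$ and $(\log d)^a\le B\le\log d$, no algorithm solves $\mathsf{CR}(B)$ in time $d^{B^{2-\delta}}$.

Excluding polynomial time takes much less than Assumption 2.2. Apply Proposition 3.3 with $K=\Theta(\log d)$. A polynomial-time algorithm for $\mathsf{CR}((\log d)^a)$ would then solve $\mathsf{PDS}$ with $\kappa=\lceil(\log d)^a\rceil$ in time $d^{O(\log\log d)}$. If that running time is assumed impossible only for arbitrarily large *constant* ratios $K/\kappa$, then $\mathsf{CR}(c\sqrt{\log d})$ is still hard for every $c>0$. By the proof of Theorem 4.2, this suffices to exclude a polynomial-time mean estimator with the minimax rate.

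## 4 Computational limits of estimation with missing data

A coarse label lets us reweight the Gaussian along its unknown direction, with a multiplicative error that is bounded at every point.

**Lemma 4.1.** Let $(X,Y)$ be $B$-coarse with direction $v$, and let $f$ be $\lambda$-Lipschitz with $\lambda\le1$. Then
$$\mathbb E[e^{f(Y)}\mid X]=e^{f(\langle v,X\rangle)}h(X),\qquad\text{where}\quad e^{-\lambda B}\le h\le e^{\lambda B}.$$

*Proof.* Let $\xi=Y-\langle v,X\rangle$. Jensen's inequality gives $\mathbb E[e^{\lambda|\xi|}\mid X]\le e^{\lambda B}$, and then $\mathbb E[e^{-\lambda|\xi|}\mid X]\ge e^{-\lambda B}$. ∎

Assumptions 2.1 and 2.2 are in force for the lower bounds in this section. The proofs are in Appendix C.

### 4.1 Mean estimation

Here the base distribution is $\mathsf N(\theta,I_d)$ and the loss is $\|\widehat\theta-\theta\|$.

**Theorem 4.2.** Fix $a,\delta\in(0,1)$, and let $d$ be large. Let $\epsilon\in(0,1)$ and $\rho\in(0,1/10]$ satisfy $(\log d)^a\le\gamma/\rho\le\log d$. Then every estimator with error $\rho$ under realizable $\epsilon$-contamination has running time at least
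$$d^{(\gamma/\rho)^{2-\delta}}.$$

For comparison, [VPHK26, Theorem 3.1] shows that the minimax error from $n\gtrsim d/(1-\epsilon)$ samples is of order
$$\frac{\gamma}{\sqrt{\log\bigl(1+\frac{\epsilon^2}{1-\epsilon}\cdot\frac nd\bigr)}}.$$
For fixed $\epsilon$ and $\rho=(\log d)^{-a}$ with $a<1/2$, this means that $d^{1+o(1)}$ samples suffice, while the running time must be superpolynomial.

The separation becomes qualitative as $\epsilon\to1$. If $1-\epsilon=\exp(-(\log d)^{1/4})$, then $d^2$ samples give error $O((\log d)^{-1/4})$, but no polynomial-time estimator has error $1/10$.

Sparsity does not help. The means in our reduction have polylogarithmically many nonzero entries, all equal.

### 4.2 Covariance estimation

Here the base distribution is $\mathsf N(0,\Sigma)$ and the loss is $\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I_d\|_{\rm op}$. For fixed $\epsilon$, the minimax error from $d^2$ samples is of order $1/\log d$ [VPHK26, Theorem 3.2].

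**Theorem 4.3.** Fix $\epsilon,a\in(0,1)$. No polynomial-time estimator has error $(\log d)^{-1/2-a}$ under realizable $\epsilon$-contamination.

### 4.3 Regression

We consider two models, both with $X\sim\mathsf N(0,I_d)$, $\|\theta\|\le1$ and loss $\|\widehat\theta-\theta\|$.

In *logistic regression*, $P_\theta$ is the law of $(X,W)$, where $W\in\{0,1\}$ and $\mathbb P(W=1\mid X)=\sigma(\langle\theta,X\rangle)$ for $\sigma(s)=1/(1+e^{-s})$. We observe samples from a member of $\mathcal R(P_\theta,\epsilon)$.

In *regression with contaminated responses* [DGKPX26], we observe $(X,W)$ with
$$W\mid X\sim(1-\epsilon)\,\mathsf N(\langle\theta,X\rangle,1)+\epsilon\,Q_X,$$
where $Q_X$ is arbitrary.

**Theorem 4.4.**

(a) The conclusion of Theorem 4.2 holds for logistic regression.

(b) Unconditionally, for fixed $\epsilon$ and large $n/d$, logistic regression has an estimator with error $O(1/\sqrt{\log(n/d)})$ from $n$ samples.

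(c) The conclusion of Theorem 4.2 holds for regression with contaminated responses, with $\epsilon$ in place of $\gamma$.

For linear regression under realizable contamination, the convex estimator of [VPHK26] attains error $(\log d)^{-1/2+o(1)}$ from $d^2$ samples. It does so by emphasizing large residuals, which a binary response does not provide. Part (a) shows that no other efficient method makes up for this.

## 5 Discussion

We have shown that the gap for mean estimation under realizable contamination applies to all algorithms, with nearly the SQ exponent, unless one of two hypergraph problems is much easier than is currently known. Three questions remain.

- Theorem 4.2 requires $\gamma/\rho$ to grow with $d$. It does not give the exponent when both $\epsilon$ and $\rho$ are constant.
- For covariance estimation, the SQ bound suggests that error $(\log d)^{-a}$ is hard. We lose a factor $\sqrt{\log d}$ because the log-likelihood ratio is quadratic.
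- We do not know how to replace our two assumptions by a single one, such as LPN or LWE. By Proposition 3.2, another hard source of $(S,\mathcal C)$-words with $\log|\mathcal C|\ll K$ would suffice.

## A From words to coarse labels: Proof of Proposition 3.2

### A.1 Gaussian cells

Divide the real line into $2^p$ intervals of equal Gaussian measure, indexed in order by the strings of $p$ bits. We call these intervals *cells*. Extending a string gives a subcell. Let $\mu(u)$ be the Gaussian mean of cell $u$, so that $\mu(\emptyset)=0$.

**Lemma A.1.** There is a universal $c_0>0$ such that the following holds. If $G$ is a standard Gaussian conditioned on a cell of measure $2^{-p}$, then
$$\mathbb E e^{s(G-\mathbb EG)}\le\exp\Bigl(\frac{s^2}{c_0^2(p+1)}\Bigr)\qquad\text{for } |s|\le c_0\sqrt{p+1}.$$

*Proof.* The case $p=0$ is immediate. For $p\ge1$, we may assume by symmetry that the cell lies in $[0,\infty)$. Let $\Psi=\bar\Phi^{-1}$. On $(0,1/2]$, the function $|\Psi'(u)|=1/\phi(\Psi(u))$ is decreasing, and the Mills ratio bounds show that it is at most $C/(u\sqrt{\log(1/u)})$.

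Write $G=\Psi(u_0+2^{-p}U)$, with $U$ uniform on $(0,1)$. Then
$$0\le G-\Psi(u_0+2^{-p})\le\int_{2^{-p}U}^{2^{-p}}|\Psi'(u)|\,\mathrm du\le\frac{C\log(1/U)}{\sqrt{p\log2}}.$$
Since $\log(1/U)$ is standard exponential, $G-\mathbb EG$ has sub-exponential norm $O(p^{-1/2})$. The claim follows from [Ver18, Proposition 2.7.1]. ∎

### A.2 The covariate and the candidates

Put $D=K/\kappa$ and
$$p_0=0,\qquad p_t=2^{t-1}\lceil\log_2(2D)\rceil\quad(t\ge1).$$
Let $L$ be the first $t$ with $p_t\ge D$. For large $C_0$, we have $p_L<2D\le K$ and $L=O(\log D)$.

Take $p_L$ words, and let $\omega_i\in\{0,1\}^{p_L}$ collect their $i$th bits. Cut each string into $L$ *digits*, where digit $t$ consists of bits $p_{t-1}+1,\dots,p_t$. Each digit has at least $2D$ possible values.

For every block $j$, level $t$, and string $u$ of $t-1$ digits, draw an independent uniform permutation $\pi_{j,u}$ of the values of digit $t$. Define
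$$\pi_j(u^1,u^2,u^3,\dots)=\bigl(\pi_{j,\emptyset}(u^1),\ \pi_{j,u^1}(u^2),\ \pi_{j,u^1u^2}(u^3),\dots\bigr).$$
For each $t$, this is a bijection on strings of $t$ digits. Independently for each $i$, draw $X_i$ from the standard Gaussian conditioned on the cell $\pi_{b(i)}(\omega_i)$.

Let $\Omega_t=(\{0,1\}^{p_t})^K$, with the uniform measure. Let $\mathcal L_t\subseteq\Omega_t$ consist of the tuples obtained by stacking $p_t$ members of $\mathcal C$. Then
$$|\mathcal L_t|\le M_t:=e^{\kappa p_t}\le e^{2K}.$$
For $c\in\mathcal L_t$, define the *candidate* $Z_c=(\pi_j(c_j))_{j\in[K]}$. The first $t$ digits of $\omega_{i_1},\dots,\omega_{i_K}$ form a member $c_t^*$ of $\mathcal L_t$, and $Z_{c_t^*}$ lists the level-$t$ cells of $X_S$.

Condition from now on on the bits of the words in $S$, so that each $c_t^*$ is fixed. We will use two facts.

1. **$X\sim\mathsf N(0,I_d)$.** The strings $\pi_j(\omega_{i_j})$ are uniform and independent. Given all the permutations, the scrambled strings outside $S$ are also uniform and independent.

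2. **Given $Z_{c_t^*}$, the vector $X$ is independent of the permutations at levels $1,\dots,t$.** The later digits of $X_S$ come from permutations at later levels. The positions within the final cells use fresh randomness. The coordinates outside $S$ are independent of all the permutations.

For $z\in\Omega_t$, let $z_j^-$ denote $z_j$ without its last digit, and put
$$F_t(z)=\frac1{\sqrt K}\sum_{j=1}^K\bigl(\mu(z_j)-\mu(z_j^-)\bigr).$$
Telescoping gives
$$\langle v_S,X\rangle=\sum_{t=1}^LF_t(Z_{c_t^*})+F_{L+1},\qquad F_{L+1}:=\frac1{\sqrt K}\sum_{j=1}^K\bigl(X_{i_j}-\mu(\pi_j(\omega_{i_j}))\bigr). \tag{2}$$

For $t\le L+1$, set $\lambda_t=\frac{c_0}4\sqrt\kappa\,(p_{t-1}+1)$. Let $F_{t,J}$ be the part of $F_t$ coming from the indices $j\in J$. Since $p_{t-1}+1\le3D$, Lemma A.1 applies with $p=p_{t-1}$ and $s=\pm2\lambda_t/\sqrt K$. Each summand of $F_t$ is a conditional expectation of the centered variable in that lemma. Jensen's inequality and independence therefore give, for every $J\subseteq[K]$,
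$$\mathbb E\bigl[e^{\pm2\lambda_tF_{t,J}}\bigm|\text{first } t-1\text{ digits of each coordinate}\bigr]\le e^{\kappa(p_{t-1}+1)/4}. \tag{3}$$

### A.3 Selecting a candidate at one scale

**Lemma A.2.** Fix $t\le L$. There are a set $\mathcal G_t\subseteq\Omega_t$ of measure at least $1-e^{-2K}$, depending only on $\mathcal C$, and a rule that selects $\hat c_t\in\mathcal L_t$ from the candidates in time $e^{O(K)}$, with the following property. For all $c^*\in\mathcal L_t$ and $z\in\mathcal G_t$,
$$\mathbb E\bigl[e^{\lambda_t|F_t(Z_{\hat c_t})-F_t(z)|}\bigm|Z_{c^*}=z\bigr]\le M_t^7.$$

*Proof.* Write $M=M_t$, $F=\lambda_tF_t$ and $F_J=\lambda_tF_{t,J}$. For $c,c'\in\mathcal L_t$, let $a_j$ be the number of leading digits on which $c_j$ and $c_j'$ agree. Let $E_{c,c'}$ denote conditional expectation on $\Omega_t$ given the first $a_j$ digits of coordinate $j$, for all $j$. Define the positivity-preserving operator
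$$\mathcal Tg=\sum_{c,c'\in\mathcal L_t}\Bigl(e^{-F}E_{c,c'}[e^{F}g]+e^{F}E_{c,c'}[e^{-F}g]\Bigr).$$

**Step 1: The norm of $\mathcal T$.** Fix $c,c'$, write $E=E_{c,c'}$, and let $J=\{j:a_j<t\}$. The function $F-F_J$ is determined by the conditioning, so
$$e^{\mp F}E[e^{\pm F}g]=e^{\mp F_J}E[e^{\pm F_J}g].$$
By (3), $E[e^{\pm2F_J}]\le M$. The conditional Cauchy–Schwarz inequality then gives
$$\bigl\|e^{\mp F_J}E[e^{\pm F_J}g]\bigr\|_{L^2}^2\le M\,\mathbb E\bigl[e^{\mp2F_J}E[g^2]\bigr]\le M^2\|g\|_{L^2}^2.$$
Hence $\|\mathcal T\|_{L^2\to L^2}\le2M^3\le M^4$.

**Step 2: The weight function.** Let $k=\lceil K/\log M\rceil$, and define
$$m=\sum_{s=0}^{k-1}(M^{-5}\mathcal T)^s1.$$
Then $m\ge1$, and
$$M^{-5}\mathcal Tm=m-1+(M^{-5}\mathcal T)^k1.$$
The last term has $L^2$ norm at most $M^{-k}\le e^{-K}$. Let $\mathcal G_t$ be the set on which that term is at most $1$. By Markov's inequality, $\mathcal G_t$ has measure at least $1-e^{-2K}$, and
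$$\mathcal Tm\le M^5m\quad\text{on }\mathcal G_t. \tag{4}$$

We choose $\hat c_t$ to maximize $m(Z_c)$ up to a factor of two.

To bound the running time, note that $\mathcal T$ maps a product function $\prod_jg_j(z_j)$ to a sum of at most $2M^2$ product functions. Thus $m$ is a sum of at most $k(2M^2)^{k-1}\le Ke^{3K}$ product functions. Each factor is a table of size $2^{p_t}\le2^K$, so $m$ can be evaluated on all candidates in time $e^{O(K)}$.

**Step 3: Comparison with the true candidate.** Condition on $Z_{c^*}=z$ and fix $c$. The coordinates of $Z_c$ are independent, and coordinate $j$ agrees with $z_j$ in its first $a_j$ digits. If $a_j<t$, its next digit is uniform among the values other than the corresponding digit of $z_j$, and its later digits are uniform.

The law of $Z_c$ therefore has density at most
$$\Bigl(1+\frac1{2D-1}\Bigr)^K\le e^\kappa\le M$$
with respect to the kernel of $E_{c^*,c}$. Using $e^{|x|}\le e^x+e^{-x}$, we obtain
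$$\sum_{c\in\mathcal L_t}\mathbb E\bigl[m(Z_c)e^{|F(Z_c)-F(z)|}\bigm|Z_{c^*}=z\bigr]\le M\,\mathcal Tm(z).$$
For $z\in\mathcal G_t$, the right-hand side is at most $M^6m(z)$ by (4). Since $z$ is itself a candidate, $m(Z_{\hat c_t})\ge m(z)/2$. The expectation in the lemma is thus at most $2M^6\le M^7$. ∎

### A.4 Combining the scales

The algorithm outputs $X$ and
$$Y=\sum_{t=1}^LF_t(Z_{\hat c_t}).$$
Let $\mathcal G$ be the event that $Z_{c_t^*}\in\mathcal G_t$ for all $t\le L$ and that $|F_{L+1}|\le3\sqrt\kappa/c_0$. This event is determined by $X$. By (3) and Markov's inequality, the condition on $F_{L+1}$ fails with probability at most $2e^{-\kappa p_L}\le2e^{-K}$. Hence
$$\mathbb P(\mathcal G^c)\le Le^{-2K}+2e^{-K}\le3e^{-K}.$$

For large $C_0$, we have $\sum_{t\le L}1/\lambda_t\le8/(c_0\sqrt\kappa)\le1$. Apply Hölder's inequality with exponents $\lambda_t$ to the decomposition (2). By Lemma A.2 and fact 2, on $\mathcal G$ we get
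$$\log\mathbb E\bigl[e^{|Y-\langle v_S,X\rangle|}\bigm|X\bigr]\le\frac{3\sqrt\kappa}{c_0}+\sum_{t=1}^L\frac{7\kappa p_t}{\lambda_t}\le\frac{\sqrt\kappa}{c_0}\bigl(3+28(p_1+2L)\bigr)\le B_{\kappa,K}.$$

This bound holds for every value of the bits in $S$, and $X$ is independent of those bits by fact 1. It therefore also holds without conditioning on them. Replacing $Y$ by $\langle v_S,X\rangle$ on $\mathcal G^c$ gives a $B_{\kappa,K}$-coarse pair. ∎

## B Proofs of hardness for coarse regression

### B.1 Pseudorandom words

Let $A\in\mathbb F_2^{d\times r}$ be the incidence matrix of a $\mathsf{PDS}$ instance with parameters as in Proposition 3.3. Put $r_1=r-\kappa+1$, and take $\nu$ from Assumption 2.1 for the pair $(\alpha+1,\ell)$. Let $w=As+e$, where $s$ is uniform and $e$ has noise rate $r_1^{-\nu}$. Obtain $w'$ from $w$ by replacing the bits outside $S$ with fresh uniform bits.

**Lemma B.1.** With probability $1-o(1)$ over the instance, no circuit of size $\frac12\exp(\log^4r_1)$ distinguishes $w$ from $w'$ with advantage greater than $\exp(-\log^4r_1)$. The circuit may depend on $A$, $S$ and $T$.

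*Proof.* Merge $T$ into a single vertex $*$, leaving $r_1$ vertices. List each unplanted hyperedge in random order. After merging, these lists are i.i.d. $\ell$-tuples, and each tuple has probability at most $\kappa^\ell/(r-\ell)^\ell\le\kappa^\ell r_1^{-\ell}$.

These tuples can therefore be generated from uniform tuples by rejection sampling, with acceptance rate $\kappa^{-\ell}$. Since $r_1^{\alpha+1}\kappa^{-\ell}\gg d$, a supply of $r_1^{\alpha+1}$ uniform tuples suffices with probability $1-o(1)$. The merged matrix $A'$, reduced modulo 2, is then a row submatrix of the matrix in Assumption 2.1. So with probability $1-o(1)$, the string $A's'+e_{S^c}$ is pseudorandom for uniform $s'$.

Because $\ell$ is even, $A'\mathbf 1=0$. Conditioning on $s'_*=0$ therefore does not change the law of $A's'$. Under this conditioning, $A's'$ has the law of $A_{S^c}s_{T^c}$, where $s=s_T+s_{T^c}$ splits $s$ by support.

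Given a challenge string $u$, draw $s_T$ and $e_S$ and output
$$\bigl(A_Ss_T+e_S,\ A_{S^c}s_T+u\bigr).$$
This has the law of $w$ when $u=A's'+e_{S^c}$, and the law of $w'$ when $u$ is uniform. ∎

### B.2 Proof of Proposition 3.3

Put $j_0=\lceil2K/(\nu\log r_1)\rceil$. One *trial* of the reduction has four steps.

1. Draw a uniform map $b:[d]\to[K]$ and independent uniform $\ell$-subsets $h_1,\dots,h_K$ of $[\kappa]$.
2. Let $\mathcal C$ consist of all vectors within Hamming distance $j_0$ of $\bigl(\sum_{u\in h_j}s_u\bigr)_{j\in[K]}$ for some $s\in\mathbb F_2^\kappa$.
3. Run the $\mathsf{CR}$ algorithm for at most $e^{K/2}$ steps. Generate each of its samples by Proposition 3.2, using fresh copies of $w=As+e$.
4. From the output $u$, form $\widehat S=\{i:|u_i|>1/(2\sqrt K)\}$. If $|\widehat S|\le2K$, check whether any subset of $\widehat S$ solves the instance.

The hypotheses give $j_0\log(K+1)=o(\kappa)$. Hence $|\mathcal C|\le2^\kappa(K+1)^{j_0}\le e^\kappa$, as Proposition 3.2 requires. Since $K\ge\log d$, a trial takes time $e^{O(K)}$.

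Identify $T$ with $[\kappa]$ in increasing order. Call a trial *correct* if $b$ is a bijection on $S$ and, for every $j$, the planted hyperedge in block $j$ is $h_j$. A trial is correct with probability at least
$$\frac{K!}{K^K}\,\kappa^{-\ell K}\ge e^{-K}\kappa^{-\ell K}.$$

Fix an instance satisfying Lemma B.1, and fix a correct choice in step 1. The trial uses at most $Ke^{K/2}$ words. We modify it in three stages, each of which changes its probability of success by $o(1)$.

- Replace every copy of $w$ by a copy of $w'$. Lemma B.1 and a hybrid argument apply, because $K=o(\log^4r_1)$.
- Condition each $w'$ on having at most $j_0$ noisy bits in $S$. Each such condition fails with probability at most $(Kr_1^{-\nu})^{j_0}\le e^{-K}$. The words are now $(S,\mathcal C)$-words.
- Replace each generated sample by the coarse pair of Proposition 3.2. This costs at most $3e^{-K/2}$ in total variation.

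Thus, with probability at least $0.6-o(1)$, the original trial has $\min_\pm\|u\pm v_S\|\le1/10$. Each index in $\widehat S\triangle S$ contributes at least $1/(4K)$ to the squared error, so $|\widehat S\triangle S|\le K/25$. The set $\widehat S\cap S$ is then a solution, and step 4 finds one.

Running $\lceil Ke^K\kappa^{\ell K}\rceil$ independent trials succeeds with probability $1-o(1)$, in total time $e^{O(K\log K)}$. ∎

### B.3 Proof of Theorem 3.4

Set
$$K=\lceil2B^{2-\delta}\log d\rceil,\qquad\kappa=\lceil B^{2-\delta/2}\rceil.$$
For large $d$, we have $\log d\le K\le3\log^3d$ and $K\le\kappa^{4/a}$, and also $K/\kappa\to\infty$. Since $B^{\delta/4}\gg\log\log d$, we further have
$$B_{\kappa,K}\le B\qquad\text{and}\qquad K\log K=o(\kappa^{1-\delta/8}\log d).$$

Take $\alpha$ from Assumption 2.2 for the parameters $4/a$ and $\delta/8$, and take $\ell$ even and large. An algorithm for $\mathsf{CR}(B)$ with running time $d^{B^{2-\delta}}\le e^{K/2}$ also solves $\mathsf{CR}(B_{\kappa,K})$. By Proposition 3.3, $\mathsf{PDS}(\alpha,\ell,\kappa,K)$ is then solvable in time $d^{o(\kappa^{1-\delta/8})}$. This contradicts Assumption 2.2. ∎

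## C Proofs of hardness for estimation

We use the following consequence of (1). Suppose $Q$ is a probability distribution with $\mathrm dQ/\mathrm dP\propto h$, where $e^{-\gamma/4}\le h\le e^{\gamma/4}$. Then $e^{-\gamma/2}\le\mathrm dQ/\mathrm dP\le e^{\gamma/2}$, and so
$$e^{-\gamma/2}Q+(1-e^{-\gamma/2})\delta_\star\in\mathcal R(P,\epsilon). \tag{5}$$
Samples from $Q$ therefore become valid observations once we insert copies of $\star$ at random.

In each reduction below, $N\ge d$ is the running time of the estimator, and $(X,Y)$ is a $B$-coarse pair with direction $v$. We put $U=4\sqrt{\log N}$.

### C.1 Mean estimation: Proof of Theorem 4.2

Let $\rho_0=10\rho\le1$ and $B=\gamma/(4\rho_0)$. Keep $X$ with probability $e^{f(Y)}$, where
$$f(y)=\rho_0\bigl(\min\{y,U\}-U\bigr).$$
By Lemma 4.1, the kept points have density proportional to $e^{f(\langle v,x\rangle)}h(x)$ with respect to $\mathsf N(0,I_d)$, where $e^{-\gamma/4}\le h\le e^{\gamma/4}$. The acceptance probability is at least $\frac12e^{-U-B}\ge N^{-2}$.

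Let $Q$ have density proportional to $h$ with respect to $\mathsf N(\rho_0v,I_d)$. The law of a kept point is obtained from $Q$ by removing mass only from $\{\langle v,x\rangle>U\}$ and renormalizing. Its total variation distance from $Q$ is therefore at most
$$Q(\langle v,x\rangle>U)\le e^{2B}e^{-(U-1)^2/2}=o(1/N).$$

Run the estimator on the kept points, with copies of $\star$ inserted as in (5). With probability at least $2/3-o(1)$, it returns $\widehat\theta$ with $\|\widehat\theta/\rho_0-v\|\le1/10$. This solves $\mathsf{CR}(B)$ in time $N^{O(1)}$.

Theorem 3.4, applied with $a/2$ and $\delta/2$, gives $N^{O(1)}\ge d^{B^{2-\delta/2}}$. Since $\gamma/\rho=40B$ and $B\to\infty$, the claim follows. ∎

### C.2 Covariance estimation: Proof of Theorem 4.3

Here $N=d^{O(1)}$. Put $B=(\log d)^{a/2}$ and $\rho_0=\gamma/(4UB)$, and keep $X$ with probability $e^{f(Y)}$, where
$$f(y)=\tfrac{\rho_0}2\bigl(\min\{y^2,U^2\}-U^2\bigr).$$
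This function has Lipschitz constant $\gamma/(4B)\le1$, so Lemma 4.1 again gives $e^{-\gamma/4}\le h\le e^{\gamma/4}$. The acceptance probability is $d^{-o(1)}$.

Reweighting $\mathsf N(0,I_d)$ by $e^{\rho_0\langle v,x\rangle^2/2}$ gives $\mathsf N(0,\Sigma)$, with
$$\Sigma=I_d+\frac{\rho_0}{1-\rho_0}vv^\top.$$
Let $Q$ have density proportional to $h$ with respect to $\mathsf N(0,\Sigma)$. As in Section C.1, the law of a kept point is within $2e^{\gamma/2}e^{-U^2/4}=o(1/N)$ of $Q$, so (5) applies.

The assumed error $(\log d)^{-1/2-a}$ is $o(\rho_0)$. By the Davis–Kahan theorem, the top eigenvector of the symmetrized estimate is then within $o(1)$ of $\pm v$. This solves $\mathsf{CR}(B)$ in polynomial time, contradicting Theorem 3.4. ∎

### C.3 Regression: Proof of Theorem 4.4

**Part (a).** Take $\rho_0$ and $B$ as in Section C.1, and draw $W\sim\mathrm{Bern}(\sigma(\rho_0Y))$. The functions $y\mapsto\log\sigma(\pm\rho_0y)$ are $\rho_0$-Lipschitz. By Lemma 4.1, the density of $(X,W)$ with respect to $P_{\rho_0v}$ lies in $[e^{-\gamma/4},e^{\gamma/4}]$. Apply (5) and conclude as in Section C.1.

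**Part (b).** Let $\mathcal A$ consist of the sets $(H\cap H')\times\{w\}$, where $H,H'$ are halfspaces and $w\in\{0,1\}$. This class has VC dimension $O(d)$. With probability at least $2/3$, the empirical distribution is therefore within $C\sqrt{d/n}$ of the true law $R$ on every set in $\mathcal A$.

Choose any $\widehat\theta$ in the unit ball for which some $R'\in\mathcal R(P_{\widehat\theta},\epsilon)$ satisfies the same bound. Then $|R-R'|\le2C\sqrt{d/n}$ on $\mathcal A$. Put
$$\Delta=\|\theta-\widehat\theta\|,\qquad u=\frac{\theta-\widehat\theta}\Delta,\qquad t=\frac{2(\gamma+\log2)}\Delta.$$
Write $s=\langle\theta,x\rangle$ and $s'=\langle\widehat\theta,x\rangle$, and define
$$A_1=\{\langle u,x\rangle\ge t,\ s+s'\le0,\ w=1\},\qquad A_0=\{\langle u,x\rangle\ge t,\ s+s'>0,\ w=0\}.$$

Since $\sigma(s)=e^{s/2}/(2\cosh(s/2))$, the ratio $\sigma(s)/\sigma(s')$ on $A_1$ and the ratio $\sigma(-s')/\sigma(-s)$ on $A_0$ are both at least $e^{(s-s')/2}\ge2/(1-\epsilon)$. By (1),
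$$(R-R')(A_1)+(R'-R)(A_0)\ge\frac{1-\epsilon}2\bigl(P_\theta(A_1)+P_{\widehat\theta}(A_0)\bigr)\ge\frac{1-\epsilon}4\,\mathbb E\bigl[e^{-|s|-|s'|}\mathbf 1\{\langle u,X\rangle\ge t\}\bigr].$$
By Jensen's inequality, conditionally on $\langle u,X\rangle\ge t$, the last expectation is at least $e^{-C'(1+t^2)}$. The left-hand side is at most $4C\sqrt{d/n}$. For fixed $\epsilon$ and large $n/d$, it follows that $t\gtrsim\sqrt{\log(n/d)}$, which is the claimed bound on $\Delta$.

**Part (c).** Let $\rho_0=10\rho$ and $B=\epsilon/(4\rho_0)$, so that $B\ge1$ for large $d$. Set
$$W=\rho_0Y+\sqrt{1+\epsilon}\,G,$$
where $G$ is an independent standard Gaussian. Minimizing over $x$ shows that the density of $\mathsf N(\zeta,1+\epsilon)$ at $x$ is at least
$$(1+\epsilon)^{-1/2}e^{-\zeta^2/(2\epsilon)}\phi(x).$$

Apply this with $\zeta=\rho_0\xi$, where $\xi=Y-\langle v,X\rangle$. Since $\mathbb E[e^{|\xi|/B}\mid X]\le e$, we have $\mathbb E[\xi^2\mid X]\le4B^2$, and hence $\mathbb E[\zeta^2\mid X]\le\epsilon^2/4$. By Jensen's inequality, the conditional density of $W-\rho_0\langle v,X\rangle$ given $X$ is at least
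$$e^{-\epsilon/2-\epsilon/8}\phi\ge(1-\epsilon)\phi.$$
So $(X,W)$ follows the contaminated response model with $\theta=\rho_0v$, and we conclude as in Section C.1. ∎
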